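\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Energy Required for Fast Consensus in a Direct Coupled
Distributed Coherent Quantum Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much energy a closed quantum network needs if its $N$
elements are to agree on a binary plant variable within a time $T$. The elements
are arbitrary quantum systems with bounded outputs, the interactions at each
element have total strength at most $J$, and the network starts in equilibrium
at inverse temperature $\beta$. It is shown that, on any graph, time averaged
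consensus with a fixed contrast requires a plant-observer coupling whose norm is
at least of order $1/\beta+1/T+N/(T(1+JT))$. In particular, a coupling of order
$J$ needs a time of order $\sqrt N/J$, even if signals cross the network in
logarithmic time. For a small fixed contrast, low temperatures and large cubic
lattices, observers built from the Heisenberg antiferromagnet attain the bound
to within a constant factor for every $T$. On a chain, an additional logarithmic
factor is necessary in the last term. The dependence on $N$ comes from an
additive form of the Margolus--Levitin speed limit, which is proved for
interacting networks in any state of finite energy. Two examples illustrate the
results.
\end{abstract}

\section{Introduction}
A direct coupling coherent observer is a quantum system which estimates a
variable of a quantum plant through a constant interaction Hamiltonian, without
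measurements or external fields; see \cite{P14}. In \cite{P15}, Petersen showed
that a chain of oscillators, coupled to the plant at one end, reaches a time
averaged consensus on a conserved plant variable. Qubit plants and general
graphs are treated in \cite{P15b}, and an implementation in \cite{PH17}. Such a
network makes many records of one variable without a power supply. The problem
of finding optimal observers was raised in \cite{P14}, and it is natural to ask
how fast any closed network, linear or not, can do this. A similar question
arises in the study of redundant records in quantum measurement \cite{Z09}. The
paper \cite{C26} gives a dissipative speed limit for independently written
records and leaves the collective case open, while \cite{ZC26} studies the
replication of one bit starting from nonequilibrium states.

Two kinds of speed limit bear on this question. Lieb--Robinson bounds
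\cite{LR72,NRSS09,CLY23} use locality but not energy. They allow the number of
records to grow like $t^d$ in $d$ dimensions, and exponentially on well
connected graphs. The Margolus--Levitin bound \cite{ML98} and its extensions to
arbitrary fidelities \cite{GLM03} and to a single observable \cite{N26} use
energy but not locality, and do not distinguish one record from many. Lloyd
\cite{L00} added the Margolus--Levitin rates of parallel operations by sharing
the energy among them. However, the energy of an interacting system need not
split into nonnegative local parts, and energy alone does not limit the speed of
computation \cite{J17}. The closest results known to us bound the velocities of
particles in terms of their kinetic energy \cite{H22,OYL24}. The many-body
bounds of \cite{OYL24} assume nonnegative kinetic terms and a nonnegative
potential which commutes with the positions.

In this paper, we combine energy and locality with no assumption on the form or
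sign of the interactions. Suppose that the interactions at each element have
total strength at most $J$, and that at most $W$ units of work can be extracted
from the state. We show that the trace distances $\delta_i(t)$ moved by the
states of the elements satisfy
\[
\sum_i\delta_i(t)^2\le 4Wt(1+2Jt).
\]
Thus a bounded perturbation of an equilibrium state creates only $O(t^2)$ single
element records, on any graph. This leads to a lower bound on the coupling
needed by an observer which starts in equilibrium, and to a logarithmically
stronger bound for chains. We then construct observers on large cubic lattices
which attain the general bound, at low temperatures and for a small fixed
contrast. One of them is coupled to the plant at a single spin. Its consensus
time on a lattice of side $L$ is of order $L^{3/2}/J$.

The main idea is to use the time average in \cite{P15} as the generator of a
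unitary transformation. If many outputs move quickly, then this transformation
extracts a large amount of work. Variational arguments of this type go back to
Bloch's theorem on persistent currents \cite{B49} and to the theory of passive
states \cite{PW78}. Our construction relies on the equilibrium estimates of
Dyson, Lieb and Simon \cite{DLS78}.

\section{Quantum Systems}
We take $\hbar=1$. A closed quantum system is described by a self-adjoint
Hamiltonian $H$, which is bounded below, and an initial state $\rho$ of finite
mean energy. We write $z(t)=e^{\ii Ht}ze^{-\ii Ht}$ and $\ev{z}=\tr\rho z$.
Integrals of operators are understood in the strong sense. The letters $c$ and
$C$ denote positive absolute constants which may change from line to line.

The work which can be extracted from $\rho$ is its \emph{ergotropy}
\cite{ABN04},
\begin{equation}\label{erg}
W=W(\rho,H)=\tr\rho H-\inf_U\tr U\rho U^\dagger H,
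\end{equation}
where $U$ ranges over all unitary operators. It is at most the mean energy above
the bottom of the spectrum. It vanishes for ground states and Gibbs states
\cite{PW78}. The following lemma relates $W$ to time averages.

\begin{lemma}\label{Lkick}
Let $A$ be a finite real linear combination of operators $\int_a^bz(u)du$, each
with its own interval and its own bounded self-adjoint $z$. Let $B$ be the same
combination of the operators $z(b)-z(a)$. Then
\begin{equation}\label{kick2}
\ev{B}^2\le 2W\|[A,B]\|
\end{equation}
and, for every real $\lambda$,
\begin{equation}\label{kick3}
-W\le\lambda\ev{B}+\frac{\lambda^2}{2}\ev{\ii[B,A]}
+\frac{|\lambda|^3}{6}\|[A,[A,B]]\|.
\end{equation}
\end{lemma}

\begin{proof}
Conjugating $A$ by $e^{\ii H\epsilon}$ shifts each interval of integration by
$\epsilon$. Hence $A(\epsilon)$ is strongly differentiable, with derivative $B$
at $\epsilon=0$. For $\psi$ in the domain of $H$, we can differentiate
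$e^{\ii H\epsilon}A\psi=A(\epsilon)e^{\ii H\epsilon}\psi$. This shows that $A$
preserves the domain and that $\ii[H,A]=B$ on it. In particular, $A$ is bounded
in the graph norm of $H$, and so $e^{\ii\lambda A}$ also preserves the domain.
Differentiation with respect to $\lambda$ now gives
\[
e^{-\ii\lambda A}He^{\ii\lambda A}-H=\int_0^\lambda e^{-\ii\mu A}Be^{\ii\mu A}d\mu .
\]
Let $f(\lambda)$ be the expectation of this bounded operator. By (\ref{erg}),
$f(\lambda)\ge-W$. Also $f(0)=0$, $f'(0)=\ev B$, $f''(0)=\ev{\ii[B,A]}$,
$|f''|\le\|[A,B]\|$ and $|f'''|\le\|[A,[A,B]]\|$. Taylor's theorem gives
(\ref{kick3}). It also gives $-W\le\lambda\ev B+\lambda^2\|[A,B]\|/2$ for all
$\lambda$, which implies (\ref{kick2}).
\end{proof}

A \emph{network} of $N$ elements has a Hilbert space
$\mathfrak H_1\otimes\cdots\otimes\mathfrak H_N$ and a Hamiltonian
\[
H=\sum_{i=1}^NH_i+\sum_{|Y|\ge2}H_Y .
\]
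Here $H_i$ is any self-adjoint operator on $\mathfrak H_i$ which is bounded
below, and $H_Y$ is a bounded self-adjoint operator acting on the set of
elements $Y$. The spaces $\mathfrak H_i$ may be infinite dimensional. We say
that the network has \emph{strength} $J$ if
\begin{equation}\label{strength}
\sum_{Y\ni i}|Y|\,\|H_Y\|\le J\quad\mbox{for all } i.
\end{equation}
It is a \emph{chain} if only the sets $Y=\{i,i+1\}$ occur. We will need a
standard Lieb--Robinson estimate \cite{LR72,NRSS09}, and we include the proof in
order to fix the constants.

\begin{lemma}\label{LLR}
In a network of strength $J$, let $z_i$ act on element $i$, with $\|z_i\|\le1$.
Then
\begin{equation}\label{LRsum}
\sum_j\|[z_i(u),z_j]\|\le2e^{2J|u|}.
\end{equation}
If the network is a chain, then with $v=2eJ$,
\begin{equation}\label{LRchain}
\|[z_i(u),z_j]\|\le2e^{v|u|-|i-j|}\quad\mbox{for all } i,j,u.
\end{equation}
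\end{lemma}

\begin{proof}
We take $u\ge0$, the other case being the same. Let $k_j(X,u)$ be the supremum
of $\|[O(u),z_j]\|$ over operators $O$ which act on the set $X$ and satisfy
$\|O\|\le1$. Let $K$ be the sum of the $H_Y$ with $Y\cap X\neq\emptyset$, and
let $U(u)=e^{\ii Hu}e^{-\ii(H-K)u}$. Since $H-K$ does not couple $X$ to its
complement, $O(u)=UO'U^\dagger$, where $O'$ acts on $X$ and $\|O'\|\le1$. Also
$\dot U=\ii K(u)U$, so that $\|U^\dagger z_jU-z_j\|\le\int_0^u\|[K(r),z_j]\|dr$.
Therefore,
\[
k_j(X,u)\le2\cdot1_{j\in X}+2\sum_{Y\cap X\ne\emptyset}\|H_Y\|\int_0^uk_j(Y,r)dr .
\]
By (\ref{strength}), the function $k(u)=\max_X|X|^{-1}\sum_jk_j(X,u)$ satisfies
$k(u)\le2+2J\int_0^uk$. Gronwall's inequality gives (\ref{LRsum}). For a chain,
fix $j$ and let $k(u)$ instead be the maximum of
$e^{\mathrm{dist}(X,j)}k_j(X,u)$ over single elements and edges $X$. The edges
$Y$ which meet such an $X$ satisfy $\sum\|H_Y\|\le J$ and
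$\mathrm{dist}(Y,j)\ge\mathrm{dist}(X,j)-1$. Hence $k(u)\le2+2eJ\int_0^uk$,
which gives (\ref{LRchain}).
\end{proof}

\section{Direct Coupling Distributed Observers in Equilibrium}
As in the construction of \cite{P15}, the plant Hamiltonian is zero and the
plant interacts with the observer through the variable $z_p$ to be estimated. We
assume that $z_p$ has the two eigenvalues $\zeta=\pm1$. The observer has $N$
elements and a Hamiltonian $H_o$, and the coupling Hamiltonian is
$z_p\otimes V$. Then $z_p$ is conserved, and when $z_p=\zeta$ the observer
evolves according to
\[
H_\zeta=H_o+\zeta V.
\]
Each element has a self-adjoint output $z_{oi}$, which acts on that element and
satisfies $\|z_{oi}\|\le1$.

The observer is in equilibrium before it is connected to the plant. That is, its
initial state is $\rho_o=e^{-\beta H_o}/\tr e^{-\beta H_o}$, which is assumed to
exist and to have finite mean energy. We allow $\beta=\infty$, in which case
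$\rho_o$ is the normalized projection onto the ground space.

We say that the observer has strength $J$ if both Hamiltonians $H_{\pm1}$ are
networks of strength $J$. Its \emph{coupling norm} is $g=\|V\|$, and its
\emph{available work} is $W_o=\max_\zeta W(\rho_o,H_\zeta)$. Since
$W(\rho_o,H_o)=0$, it follows from (\ref{erg}) that
\begin{equation}\label{Wg}
W_o\le2g .
\end{equation}

\begin{definition}\label{D1}
The observer achieves \emph{time averaged consensus with contrast} $\delta>0$ at
time $T$ if, for both values of $\zeta$, the evolution under $H_\zeta$ from
$\rho_o$ satisfies
\begin{equation}\label{cons}
\frac1N\sum_{i=1}^N\frac1T\int_0^T\zeta\ev{z_{oi}(t)}dt\ge\delta .
\end{equation}
\end{definition}

\begin{remark}
For outputs with values $\pm1$, condition (\ref{cons}) says that a random
element, read at a random time, gives the correct value with probability at
least $(1+\delta)/2$. It is a finite time counterpart of the condition in
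\cite{P15}. We bound the outputs so that a displacement which is lost in the
quantum noise cannot be made to count by using a large output gain. If unbounded
outputs have an averaged mean square error $\epsilon^2<1/2$, then their signs
satisfy (\ref{cons}) with $\delta=1-2\epsilon^2$.
\end{remark}

Our lower bounds use only the following consequence of Definition \ref{D1}.
Choose $\zeta$ so that $\zeta\sum_i\tr\rho_oz_{oi}\le0$. Then (\ref{cons}) and
continuity give a time $t\in(0,T]$ at which
\begin{equation}\label{move}
\Big|\sum_{i=1}^N\big(\ev{z_{oi}(t)}-\ev{z_{oi}(0)}\big)\Big|\ge\delta N .
\end{equation}

\section{Speed Limits for Closed Quantum Networks}
We first consider changes which cannot influence one another while they are in
progress. By an \emph{operation}, we mean a self-adjoint operator $z_k$ with
$\|z_k\|\le1$ together with a time interval $I_k=[a_k,b_k]$ of positive length.
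Its \emph{size} is $\delta_k=\frac12|\ev{z_k(b_k)}-\ev{z_k(a_k)}|$, so that a
complete bit flip has size one.

\begin{theorem}\label{Tops}
Consider a closed quantum system with ergotropy $W$, and finitely many
operations with $I_k\subset[0,T]$. Suppose that whenever $k\ne l$ and the
interiors of $I_k$ and $I_l$ meet, $[z_k(u),z_l(u')]=0$ for all $u\in I_k$ and
$u'\in I_l$. Then
\[
\sum_k\delta_k^2\le2WT .
\]
\end{theorem}

\begin{proof}
Changing signs, we may assume that $\ev{z_k(b_k)}-\ev{z_k(a_k)}=2\delta_k$. Fix
a time $\tau$ and define
\[
r(\tau)=\sum\frac{\delta_k^2}{|I_k|},\qquad
A=\sum\frac{\delta_k}{|I_k|}\int_{I_k}z_k(u)du,
\]
where the sums are over those $k$ for which $\tau$ is interior to $I_k$. In
Lemma \ref{Lkick}, we have $\ev B=2r(\tau)$. The cross terms in $[A,B]$ vanish,
and so $\|[A,B]\|\le\sum(\delta_k/|I_k|)^2\,4|I_k|=4r(\tau)$. Hence
(\ref{kick2}) gives $r(\tau)\le2W$. It remains to integrate over
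$\tau\in[0,T]$.
\end{proof}

\begin{remark}
Lloyd's estimate \cite{L00} for the number of operations is $2ET/\pi$, where $E$
is the energy above the ground state. It is attained by independent qubits.
Theorem \ref{Tops} establishes this estimate, up to the factor $\pi$, for
interacting systems in which simultaneous operations commute. In a relativistic
quantum field theory, the hypothesis holds when simultaneous operations sweep
out spacelike separated regions.
\end{remark}

We now allow the elements of a network to influence one another.

\begin{theorem}\label{Tnet}
Consider a network of strength $J$ in any state of finite energy, with ergotropy
$W$. Let $\rho_i(t)$ be the reduced state of element $i$, and let
$\delta_i(t)=\frac12\|\rho_i(t)-\rho_i(0)\|_1$. Then for all $t\ge0$,
\begin{equation}\label{main}
\sum_{i=1}^N\delta_i(t)^2\le4Wt(1+2Jt).
\end{equation}
\end{theorem}

\begin{proof}
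Let $z_i$ be the sign of the operator $\rho_i(t)-\rho_i(0)$, so that
$\ev{z_i(t)}-\ev{z_i(0)}=2\delta_i(t)$. Consider an interval $[a,a+s]$ with
$2Js\le1$. Let $d$ be the vector with components
$d_i=\ev{z_i(a+s)}-\ev{z_i(a)}$, and define
\[
M=\sum_id_iz_i,\qquad A=\int_a^{a+s}M(u)du,\qquad B=M(a+s)-M(a).
\]
Then $\ev B=|d|^2$. By (\ref{LRsum}) at the times $u$ and $-u$, all row and
column sums of the matrix with entries $\|[z_i(u),z_j]\|$ are at most
$2e^{2J|u|}$. Hence $\|[M(u),M]\|\le2e^{2J|u|}|d|^2$, and
\[
\|[A,B]\|\le4|d|^2\int_0^se^{2Ju}du\le8s|d|^2 .
\]
It follows from (\ref{kick2}) that $|d|\le4\sqrt{Ws}$. Now divide $[0,t]$ into
$n=\lfloor2Jt\rfloor+1$ equal intervals. The corresponding vectors $d$ add up to
the vector with components $2\delta_i(t)$. By the triangle inequality,
$4\sum_i\delta_i(t)^2\le16Wtn$, which implies (\ref{main}).
\end{proof}

\begin{remark}
Suppose that a perturbation of norm $g$ is switched on in an equilibrium state,
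and that the perturbed network has strength $J$. By (\ref{Wg}) and (\ref{main}),
at most $8gt(1+2Jt)/\delta^2$ elements have moved a distance $\delta$ at time
$t$. On a lattice of dimension $d\ge3$, this is a vanishing fraction of the
light cone. Conversely, an avalanche which changes $N$ elements by a fixed
amount in a time of order $(\log N)/J$ must start with ergotropy at least of
order $JN/\log^2N$. Since the $H_i$ are arbitrary, each element may contain its
own heat bath, of any finite size and at the common temperature.
\end{remark}

We now apply these results to an observer of strength $J$ which satisfies
(\ref{cons}). Let $\zeta$ and $t$ be as in (\ref{move}). The Cauchy--Schwarz
inequality and (\ref{main}) give $\delta^2N\le16W_oT(1+2JT)$. Hence, by
(\ref{Wg}),
\[
\frac{\delta^2N}{T(1+JT)}\le64g .
\]
Next, we apply Theorem \ref{Tops} to the single operation given by
$N^{-1}\sum_iz_{oi}$ and $[0,t]$. This gives $\delta^2/T\le8W_o\le16g$. Finally,
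suppose that $\beta<\infty$, and let $\rho(t)$ be the state of the observer at
time $t$. Its entropy and the mean of $H_\zeta$ are conserved. Therefore, its
relative entropy with respect to $\rho_o$ is
\[
\beta\tr(\rho(t)-\rho_o)H_o=\beta\zeta\tr(\rho_o-\rho(t))V\le2\beta g .
\]
Since $\delta\le\|\rho(t)-\rho_o\|_1$, Pinsker's inequality gives
$\delta^2/\beta\le4g$. Adding the three bounds proves the following result.

\begin{theorem}\label{Tlow}
If an observer with $N$ elements and strength $J$, starting in equilibrium at
inverse temperature $\beta$, achieves time averaged consensus with contrast
$\delta$ at time $T$, then
\begin{equation}\label{Gamma}
W_o\ge\frac{\delta^2N}{16T(1+2JT)}\quad\mbox{and}\quad
g\ge\frac{\delta^2}{84}\,\Gamma,\quad\mbox{where}\quad
\Gamma=\frac1\beta+\frac1T+\frac{N}{T(1+JT)} .
\end{equation}
\end{theorem}

\section{Observers with a Chain Structure}
The observer in \cite{P15} is a chain, and for chains the bound can be improved.
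The reason is that a fast collective motion forces the outputs to fluctuate on
every intermediate time scale, while their total fluctuation is bounded. A
similar accumulation over scales rules out the breaking of continuous symmetries
in one dimension \cite{PS91}. No symmetry is assumed here.

\begin{theorem}\label{Tchain}
Consider a closed quantum system with ergotropy $W$, and self-adjoint operators
$z_1,\ldots,z_N$ of norm at most one which satisfy (\ref{LRchain}) for some
$v>0$. Let $M=\sum_iz_i$. If $vT\ge1$ and $|\ev{M(t)}-\ev{M(0)}|\ge\delta N$ for
some $t\in(0,T]$, then
\begin{equation}\label{chain}
W\ge c\,\delta^2\,\frac{N\log(2vT)}{vT^2}.
\end{equation}
In particular, if the Hamiltonians $H_{\pm1}$ of an observer are chains of
strength $J$, and (\ref{cons}) holds with $JT\ge1$, then
$2g\ge W_o\ge c\delta^2N\log(2JT)/(JT^2)$.
\end{theorem}

\begin{proof}
The last statement follows from (\ref{chain}), (\ref{move}) and Lemma \ref{LLR}.
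If $vt<1$, we take $A=\int_0^tM(u)du$ in (\ref{kick2}). Then (\ref{LRchain})
gives $\|[A,B]\|\le CNt$, and so $W\ge c\delta^2Nv$, which implies
(\ref{chain}). If $vt\ge1$, it suffices to prove (\ref{chain}) with $T=t$,
because $x^{-2}\log(2x)$ is decreasing for $x\ge1$.

We first select a time scale on which the fluctuations are small. Let
$\psi_i(u)=z_i(u)\rho^{1/2}$ for $u\in[0,t]$, and $\psi_i(u)=0$ otherwise. This
function takes values in the unit ball of the Hilbert--Schmidt operators. Let
$\hat\psi_i(\omega)=\int e^{-\ii\omega u}\psi_i(u)du$, and define
\[
\sigma_i(s)=\frac1{2\pi t}\int w(\omega s)\|\hat\psi_i(\omega)\|_2^2\,d\omega,
\qquad w(x)=\frac{4\sin^2(x/2)}{|x|},
\]
\[
\eta(s)=\frac1N\sum_i\sigma_i(s)+\sqrt{s/t}+e^{-vs}.
\]
Let $s$ range over the values $t,t/2,t/4,\ldots$ for which $vs\ge1$. Since
$w(x)\le\min(|x|,4/|x|)$, we have $\sum_sw(\omega s)\le8$. Plancherel's theorem
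then gives $\sum_s\sigma_i(s)\le8$, and so $\sum_s\eta(s)\le12$. There are
$\lfloor\log_2vt\rfloor+1$ values of $s$. Hence we can fix one of them for which
\begin{equation}\label{eta}
\eta=\eta(s)\le C/\log(2vt).
\end{equation}

For $\tau\in[-s,t]$, let $[a,b]=[\tau,\tau+s]\cap[0,t]$. Define
$A_i=\int_a^bz_i(u)du$, $B_i=z_i(b)-z_i(a)$, $A=\sum_iA_i$ and $B=\sum_iB_i$. We
will integrate (\ref{kick3}) over $\tau$, and so we estimate its three terms.
First, direct integration gives
\begin{equation}\label{first}
\int_{-s}^t\ev Bd\tau=s\big(\ev{M(t)}-\ev{M(0)}\big).
\end{equation}

For the second term, $\ev{[A_i,B_j]}$ is $2\ii$ times the imaginary part of the
inner product of $A_i\rho^{1/2}$ and $B_j\rho^{1/2}$. We have
$A_i\rho^{1/2}=\int_\tau^{\tau+s}\psi_i(u)du$, which has norm at most $s$. Also
$B_j\rho^{1/2}=\psi_j(\tau+s)-\psi_j(\tau)$, apart from an error of norm at most
one for $\tau$ in a set of measure $2s$. These two expressions are obtained from
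$\psi_i$ and $\psi_j$ by Fourier multipliers, and the product of the moduli of
the multipliers is $s\,w(\omega s)$. Plancherel's theorem therefore gives
\[
\Big|\int_{-s}^t\ev{[A_i,B_j]}d\tau\Big|\le st\big(\sigma_i(s)+\sigma_j(s)\big)+4s^2 .
\]
We use this bound when $|i-j|\le2vs$. For the other pairs, we use
$\|[A_i,B_j]\|\le4se^{vs-|i-j|}$, which follows from (\ref{LRchain}). Summing
over all pairs, we obtain
\begin{equation}\label{second}
\Big|\int_{-s}^t\ev{[A,B]}d\tau\Big|\le CNvs^2t\,\eta .
\end{equation}

For the third term, consider $[z_i(u),[z_j(u'),z_k(u'')]]$ with
$u,u',u''\in[a,b]$, and let $D$ be the diameter of $\{i,j,k\}$. Either
$|j-k|\ge D/2$, or $i$ is at least $D/2$ from both $j$ and $k$. In both cases,
(\ref{LRchain}) bounds the norm of this commutator by $C\min(1,e^{vs-D/2})$.
There are at most $6N(D+1)$ triples of diameter $D$. Hence
\begin{equation}\label{third}
\|[A,[A,B]]\|\le CNs^2(vs)^2 .
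\end{equation}

We now integrate (\ref{kick3}), choosing the sign of $\lambda$ opposite to that
of (\ref{first}). Using (\ref{first})--(\ref{third}), we find that
\[
-\frac{2tW}{N}\le-|\lambda|s\delta+C\lambda^2vs^2t\eta+C|\lambda|^3v^2s^4t .
\]
Let $|\lambda|=\epsilon\delta/(vst\eta)$. Since $\delta\le2$ and $s/t\le\eta^2$,
the right hand side is at most
$(-\epsilon+C\epsilon^2+C\epsilon^3)\delta^2/(vt\eta)$. A small absolute
constant $\epsilon$ gives $W\ge c\delta^2N/(vt^2\eta)$, and (\ref{eta})
completes the proof.
\end{proof}

\section{Constructing an Observer which Attains the Bound}
We now construct an observer whose coupling norm is of the order $\Gamma$ in
(\ref{Gamma}). Its elements are spin one systems $S_i$ at the sites of the torus
$(\mathbb Z/L\mathbb Z)^3$, where $L\ge4$ is even and $N=L^3$. They interact
through the Heisenberg Hamiltonian
\[
H_A=\frac J{24}\sum_{\{i,j\}}S_i\cdot S_j ,
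\]
where $\sum_{\{i,j\}}$ denotes a sum over the $3N$ edges. Since
$\|S_i\cdot S_j\|=2$, this network has strength $J$. Let $(-1)^i$ be the parity
of the site $i$. For the three spin components $a=1,2,3$, define
\[
n_i^{(a)}=(-1)^iS_i^{(a)},\qquad\bar n^{(a)}=\frac1N\sum_in_i^{(a)},\qquad
Q=\sum_iS_i^{(3)} .
\]
We consider two ways of connecting the plant. For \emph{uniform coupling}, let
$n_*=\bar n$. For \emph{single site coupling}, let $n_*=n_1$, where $1$ is a
fixed site. In both cases, the observer is given by
\begin{equation}\label{obs}
H_o=H_A-gn_*^{(1)},\qquad V=-gn_*^{(2)},\qquad z_{oi}=n_i^{(2)} .
\end{equation}
It has strength $J$ and coupling norm $g$. The plant turns a field acting on the
antiferromagnet through the angle $\zeta\pi/4$. We will show that the resulting
torque has a small time average, since otherwise the angular momentum $Q$ would
become too large for the energy available.

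Let $\rho_A$ be the Gibbs state of $H_A$ at inverse temperature $\beta$. We use
the following two results, known as Gaussian domination and N\'eel order.

\begin{lemma}[Dyson, Lieb and Simon \cite{DLS78}]\label{LDLS}
(i) For every real function $f$ on the sites, every $a$ and every
$\beta<\infty$, the operator
\[
H_A(f)=H_A+\frac J{24}\sum_{\{i,j\}}\Big(\tfrac12(f_i-f_j)^2
-(n_i^{(a)}-n_j^{(a)})(f_i-f_j)\Big)
\]
satisfies $\tr e^{-\beta H_A(f)}\le\tr e^{-\beta H_A}$.

(ii) There are constants $m\in(0,1]$, $b_0$ and $L_0$ such that
$\tr\rho_A(\bar n^{(1)})^2\ge m$ whenever $\beta J\ge b_0$ and $L\ge L_0$.
\end{lemma}

The infrared bound which gives (ii) in \cite{DLS78} improves as $\beta$
increases, and so $L_0$ does not depend on $\beta$. Throughout this section, the
case $\beta=\infty$ follows by taking limits at fixed $L$.

For a state $\rho$, let $\mathcal F(\rho)\ge0$ be the amount by which its free
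energy $\tr\rho H_A+\beta^{-1}\tr\rho\log\rho$ exceeds that of $\rho_A$. The
next lemma shows that states with small $\mathcal F$ are rigid and have little
angular momentum.

\begin{lemma}\label{Lrigid}
There is a constant $r_0$ such that, for every state $\rho$, all sites $i,j$ and
every $a$,
\begin{equation}\label{rigid}
\ev Q^2\le\frac{4N\mathcal F(\rho)}J,\qquad
\ev{n_i^{(a)}-n_j^{(a)}}^2\le\frac{r_0\mathcal F(\rho)}J .
\end{equation}
\end{lemma}

\begin{proof}
The Gibbs variational principle and Lemma \ref{LDLS}(i) imply that
$\mathcal F(\rho)+\ev{H_A(f)-H_A}\ge0$. The choice $f_i=\ev{n_i^{(a)}}$ gives
\begin{equation}\label{grad}
\sum_{\{i,j\}}\ev{n_i^{(a)}-n_j^{(a)}}^2\le48\mathcal F(\rho)/J .
\end{equation}
On each edge, $S_i^{(3)}+S_j^{(3)}=\pm(n_i^{(3)}-n_j^{(3)})$, and the sum of
these operators over the edges is $6Q$. Thus (\ref{grad}) and the
Cauchy--Schwarz inequality give $36\ev Q^2\le3N\cdot48\mathcal F(\rho)/J$, which
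is the first bound. For the second, note that any real function $f$ on the torus
satisfies $(f_i-f_j)^2\le C\sum_{\{k,l\}}(f_k-f_l)^2$. This follows from Fourier
expansion and the Cauchy--Schwarz inequality, since the sum
$N^{-1}\sum_{\xi\ne0}|\xi|^{-2}$ over the wave vectors $\xi\in(-\pi,\pi]^3$ is
bounded uniformly in $L$. We then apply (\ref{grad}) again.
\end{proof}

We also need an ordered state with small free energy. The following is a version
for positive temperatures of a familiar trial state argument; see
\cite{KHL89,KT93}.

\begin{lemma}\label{Ltrial}
If $\beta J\ge b_0$ and $L\ge L_0$, then there is a state $\rho_+$ with
$\mathcal F(\rho_+)\le1/\beta+2J/N$ and $\tr\rho_+n_i^{(1)}\ge m$ for all $i$.
\end{lemma}

\begin{proof}
Let $G=\pi\bar n^{(1)}/4$ and
$\rho_\pm=(\cos G\pm\sin G)\rho_A(\cos G\pm\sin G)$. The rotation of all spins
by $\pi$ about the third axis preserves $H_A$ and reverses $G$. Hence $\rho_+$
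and $\rho_-$ are states with the same energy and the same entropy. Moreover,
\[
\tfrac12(\rho_++\rho_-)=\tfrac12\big(e^{\ii G}\rho_Ae^{-\ii G}+e^{-\ii G}\rho_Ae^{\ii G}\big).
\]
By concavity, the entropy of this mixture is at least that of $\rho_A$. It is
also at most the entropy of $\rho_+$ plus $\log2$. By Taylor's theorem, the
energy of the mixture exceeds that of $\rho_A$ by at most
\[
\tfrac12\|[G,[G,H_A]]\|\le\tfrac12\cdot3N\Big(\frac\pi N\Big)^2\frac J{12}\le\frac{2J}N .
\]
This proves the bound on $\mathcal F(\rho_+)$. Since $x\sin(\pi x/2)\ge x^2$ on
$[-1,1]$, Lemma \ref{LDLS}(ii) gives
$\tr\rho_+\bar n^{(1)}=\tr\rho_A\bar n^{(1)}\sin2G\ge m$. Finally, a unit
translation followed by the above rotation preserves $\rho_+$, and maps each
$n_i^{(1)}$ and $n_i^{(2)}$ to the corresponding operator at the next site.
Therefore, $\tr\rho_+n_i^{(1)}$ does not depend on $i$.
\end{proof}

We can now check the consensus condition for the observer (\ref{obs}). Let
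$\beta J\ge b_0$ and $L\ge L_0$, and suppose that
\begin{equation}\label{gbig}
g\ge C_0\Big(\frac1\beta+\frac JN+\frac N{T(1+JT)}\Big),\qquad C_0=\frac{1024}{m^2}.
\end{equation}
The initial state $\rho_o$ minimizes $\mathcal F(\rho)-g\tr\rho n_*^{(1)}$.
Comparison with $\rho_+$ gives
\begin{equation}\label{init}
\mathcal F(\rho_o)-g\ev{n_*^{(1)}(0)}\le1/\beta+2J/N-gm\le-gm/2 .
\end{equation}
Also, $\ev{n_*^{(2)}(0)}=\ev{Q(0)}=0$, because $H_o$ is invariant under
rotations about the first axis.

Let $\ell=n_*^{(1)}+\zeta n_*^{(2)}$, so that $H_\zeta=H_A-g\ell$ and
$\|\ell\|\le2$. Since energy and entropy are conserved,
$\mathcal F(\rho(t))-g\ev{\ell(t)}$ is constant and equals the left hand side of
(\ref{init}). As $\mathcal F\ge0$, it follows that for all $t$,
\begin{equation}\label{alltime}
\ev{\ell(t)}\ge m/2,\qquad\mathcal F(\rho(t))\le2g .
\end{equation}
Since $Q$ commutes with $H_A$, we have
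$\dot Q=-g(n_*^{(2)}-\zeta n_*^{(1)})$. That is,
$\zeta n_*^{(2)}=\ell/2-\zeta\dot Q/(2g)$. Integrating and using
(\ref{alltime}), we obtain
\[
\frac1T\int_0^T\zeta\ev{n_*^{(2)}(t)}dt\ge\frac m4-\frac{|\ev{Q(T)}|}{2gT}.
\]
By (\ref{rigid}) and (\ref{alltime}),
$|\ev{Q(T)}|\le\min(N,\sqrt{8Ng/J})$. If $JT\le1$, then (\ref{gbig}) gives
$g\ge512N/(m^2T)$, and if $JT\ge1$, it gives $g\ge512N/(m^2JT^2)$. In either
case, $|\ev{Q(T)}|\le mgT/8$, and so the time average is at least $3m/16$.

For uniform coupling, the symmetry used at the end of the proof of Lemma
\ref{Ltrial} preserves $H_o$ and $H_\zeta$. Hence
$\ev{z_{oi}(t)}=\ev{n_*^{(2)}(t)}$ for all $i$. For single site coupling,
(\ref{rigid}) and (\ref{alltime}) show that these two quantities differ by at
most $\sqrt{2r_0g/J}$. This is at most $m/16$ if $g\le c_0J$, where
$c_0=m^2/(512r_0)$. With $\delta_0=m/8$, we have proved the following theorem.

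\begin{theorem}\label{Tup}
Let $L\ge L_0$ be even, let $\beta J\ge b_0$, and let $g$ and $T$ satisfy
(\ref{gbig}). In the case of single site coupling, assume also that
$g\le c_0J$. Then the observer (\ref{obs}) satisfies
\[
\frac1T\int_0^T\zeta\ev{z_{oi}(t)}dt\ge\delta_0
\]
for every element $i$ and both values of $\zeta$. In particular, it achieves
time averaged consensus with contrast $\delta_0$ at time $T$ and at all later
times.
\end{theorem}

\begin{corollary}\label{Copt}
Let $N=L^3$ with $L$ even, and let $L$ and $\beta J$ exceed suitable absolute
constants. Consider time averaged consensus with contrast $\delta_0$, by
observers with $N$ elements and strength $J$ which start in equilibrium at
inverse temperature $\beta$.

(i) For every $T>0$, the infimum of the coupling norms of the observers which
achieve consensus at time $T$ lies between $c\Gamma$ and $C\Gamma$.

(ii) The observer (\ref{obs}) with single site coupling and $g=c_0J$ achieves
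consensus at every time $T\ge C\sqrt N/J$. No observer with $g\le c_0J$, on any
graph, does so at a time $T\le c\sqrt N/J$.
\end{corollary}

\begin{proof}
Both lower bounds follow from Theorem \ref{Tlow}, and the upper bound in (ii)
follows from Theorem \ref{Tup}. For the upper bound in (i), we apply Theorem
\ref{Tup} with uniform coupling and with $J$ replaced by
$J'=\min(J,\max(N/T,b_0/\beta))$. Then $\beta J'\ge b_0$ and
$J'/N\le1/T+b_0/\beta$. Also, either $J'=J$ or $N/(T(1+J'T))\le1/T$. Hence the
right hand side of (\ref{gbig}) is at most $C\Gamma$.
\end{proof}

\begin{remark}
The time $\sqrt N/J=L^{3/2}/J$ is much longer than the Lieb--Robinson time
$L/J$. It agrees with Anderson's picture \cite{A52} of the antiferromagnet as a
rotor whose moment of inertia is of order $N/J$, although the proof does not use
this approximation. The thermal term in $\Gamma$ is $1/\beta$, whereas initially
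uncorrelated registers require work of order $N/\beta$ \cite{C26}. This is
possible because the equilibrium state already has long range order.
\end{remark}

\section{Illustrative Examples}
Our first example shows that the oscillator chain of \cite{P15}, with suitable
parameters and bounded outputs, attains (\ref{chain}), including the logarithm.
In the notation of \cite{P15}, let $C_p=[1~~0]$, $\mu_1=1/N$ and $\mu_i=1$ for
$2\le i\le N$, where $N\ge2$. With $[q_i,p_i]=2\ii$, this gives
\[
H_o=\tfrac12p^T\Omega p+\tfrac12q^TKq,\qquad
q^TKq=\frac{q_1^2}N+\sum_{i=2}^N(q_i-q_{i-1})^2,
\]
where $\Omega$ is diagonal and $I\le\Omega\le2I$. We scale the plant variable by
$a=2\sqrt{1+\log N}$, so that $V=-aq_1/N$, and we use the outputs
$z_{oi}=\sin(q_i/(14a))$. Let $\mathbf 1$ be the vector of ones. Then $H_\zeta$
is obtained from $H_o$ by translating $q$ through $\zeta a\mathbf 1$ and
subtracting $a^2/(2N)$. Hence, for $\beta=\infty$, the available work is
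$W_o=2(1+\log N)/N$.

Let $\Phi=2(\Omega^{1/2}K\Omega^{1/2})^{1/2}$. Then
\begin{equation}\label{qt}
q(t)=\zeta a\mathbf 1+\Omega^{1/2}\cos(\Phi t)\Omega^{-1/2}(q-\zeta a\mathbf 1)
+2\Omega^{1/2}\Phi^{-1}\sin(\Phi t)\Omega^{1/2}p,
\end{equation}
and the covariance matrix of $q(t)$ is $2\Omega^{1/2}\Phi^{-1}\Omega^{1/2}$ at
all times. The Cauchy--Schwarz inequality gives $K\ge I/(2N^2)$. Also, $K$
dominates the Laplacian of the path, whose $j$th eigenvalue is at least
$4(j-1)^2/N^2$. Thus the $j$th eigenvalue of $\Phi$ is at least $j/N$, and the
sum of the variances of the $q_i(t)$ is at most $4\tr\Phi^{-1}\le Na^2$. It
follows from (\ref{qt}) that, for $T=3N$,
\[
\frac1{NT}\sum_i\int_0^T\frac{\zeta\ev{q_i(t)}}a\,dt\ge1-\frac{\sqrt2N}T\ge\frac12,
\qquad
\frac1N\sum_i\frac{\ev{q_i(t)^2}}{a^2}\le(1+\sqrt2)^2+1\le7 .
\]
Since $|\sin x-x|\le x^2/2$, condition (\ref{cons}) holds with $\delta=1/56$.

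The interactions in this example are unbounded, and so we check (\ref{LRchain})
directly. The matrix $\Phi^2$ is tridiagonal, with norm at most $32$. By
(\ref{qt}), the commutator $[q_i(u),q_j]$ is a scalar whose modulus is at most
\[
8\sum_{n\ge|i-j|}\frac{32^n|u|^{2n+1}}{(2n+1)!}\le e^{10|u|-|i-j|}.
\]
By the Weyl relations, the same bound holds for $\|[z_{oi}(u),z_{oj}]\|$. Thus
(\ref{LRchain}) holds with $v=10$, and both sides of (\ref{chain}) are of order
$(\log N)/N$.

Our second example shows that the order $\sqrt N$ is also attained by nearly
perfect records, made at a single time. Consider $N$ qubits, and let $X$, $Y$
and $Z$ be the averages of their three Pauli operators. Let $P=\sqrt NZ$,
$\beta=\infty$ and
\[
H_o=P^2/4-X/2,\qquad V=-Y/2 .
\]
This is an observer on the complete graph, with $J=1$ and $g=1/2$. In the
uniform superposition of the symmetric eigenvectors of $Z$ (Dicke states) with
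$|NZ|\le N^{1/4}$, the mean of $P^2$ tends to zero and the mean of $X$ tends to
one as $N\to\infty$. Hence $\ev{1-X+P^2}\to0$ in the ground state.

In terms of the time $\tau=t/\sqrt N$, the Heisenberg equations are
\[
X'=-\tfrac12\{P,Y\}-\zeta P/N,\qquad Y'=\tfrac12\{P,X\}+P/N,\qquad P'=\zeta X-Y,
\]
where the braces denote anticommutators. We compare these with the pendulum
$\phi''=\zeta\cos\phi-\sin\phi$, $\phi(0)=\phi'(0)=0$, which reaches
$\phi=\zeta\pi/2$ after half a period $\tau_0$. Let
\[
E=X\cos\phi+Y\sin\phi,\qquad F=Y\cos\phi-X\sin\phi,\qquad D=P-\phi' .
\]
Then $E'=-\frac12\{D,F\}+O(N^{-1/2})$, and $D'$ is a linear combination of $E-1$
and $F$ with bounded coefficients. Also, $X^2+Y^2+Z^2\le1+2/N$ implies that
$(E-1)^2+F^2\le2(1-E)+2/N$. Therefore, $y=\ev{1-E+D^2}$ satisfies
$y'\le Cy+CN^{-1/2}$, and Gronwall's inequality gives $y(\tau_0)\to0$. Since
$E=\zeta Y$ at $\tau_0$, we conclude that $\zeta\ev Y\to1$ at the time
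$t=\tau_0\sqrt N$. By permutation symmetry, each qubit then gives the value of
$z_p$ with probability tending to one.

\section{Conclusions}
We have proved a speed limit which is additive over the elements of an
interacting closed quantum network. For large cubic $N$, low temperatures and a
small fixed contrast, it determines the coupling needed for time averaged
consensus to within a constant factor, and the Heisenberg antiferromagnet is an
optimal observer. For chains, there is an additional logarithm, which is
attained by the oscillator observer of \cite{P15}. We have not determined
whether a chain with bounded interactions attains this logarithmic bound, or
whether Corollary \ref{Copt} holds for time averaged contrasts close to one.

\end{document}
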